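# Simple Examples, Random Strings and Machine-Independent Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which questions about an arbitrary concept $r\subseteq\{0,1\}^n$ can be answered from $\mathrm{poly}(n)$ bits of simple examples by a single algorithm that works, for large $n$, under the conditional a priori distribution of every universal machine. Among decidable questions, they are exactly those with circuits of size $2^{\mathrm{poly}(n)}$ and depth $n^{o(1)}$. Algorithms adapted to the machine reach polynomial depth, and are strictly stronger. We then replace examples by queries to the set $R$ of Kolmogorov random strings, and prove that $\mathrm P^R=\mathrm{NP}^R=\mathrm{PSPACE}^R$ for every universal machine, prefix or plain.

## 1 Introduction

In Valiant's model [21] a learner has to cope with every distribution on the examples. Li and Vitányi [13] suggested drawing the examples from the universal distribution, which favours words with short descriptions. In the PACS model of Denis, D'Halluin and Gilleron [8] the descriptions may also refer to the target concept. A polynomial sample then contains, with high probability, every word of logarithmic complexity given the target.

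Castro and Guijarro [7] used this fact to answer membership and equivalence queries from simple examples, and remarked that other kinds of queries can be treated in the same way. They also pointed out a difficulty. Changing the universal machine changes probabilities by only a constant factor, but it is not clear that an algorithm survives the change. They distinguished two forms of machine independence: one algorithm for all machines, and one algorithm for each machine.

We determine which queries can be answered in the first sense, and show that the two senses differ. The target is an arbitrary subset of $\{0,1\}^n$, examples follow the a priori probability conditional on its truth table, and only $\mathrm{poly}(n)$ bits may be read. A decidable question about the target has a machine-independent algorithm, correct for large $n$, iff it has circuits of size $2^{\mathrm{poly}(n)}$ and depth $n^{o(1)}$ (Theorem 4.3). An equivalence query is a question of depth one.

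When the algorithm may depend on the machine, polynomial depth is enough. For instance, the parity of the size of the target can be found in polynomial time under every machine. However, the degree of the polynomial cannot be bounded: a factor $2^{O(a)}$ in the distribution can make the cost $n^{\Theta(a)}$ (Corollary 4.4). These results use no complexity assumption. They concern exact answers about arbitrary concepts, and we make no claim about the machine independence of PAC learnability itself.

A second way of obtaining simple words is to ask queries to the set $R$ of random strings. Allender et al. [3, 2] showed that $\mathrm{PSPACE}\subseteq\mathrm P^R=\mathrm{BPP}^R$ and $\mathrm{NEXP}\subseteq\mathrm{NP}^R$, and Hirahara [10] proved $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm P^R$. Upper bounds for the languages reducible to $R$ under all prefix machines were given in [4]. The machine matters here too: for plain complexity, Milovanov has shown that the halting problem is in $\mathrm P^R$ for one machine [15] and not for another [16].

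We prove that for every universal machine, prefix or plain,

$$\mathrm P^R=\mathrm{NP}^R=\mathrm{PSPACE}^R$$

(Theorem 5.6). In contrast with the case of examples, the same algorithms serve for all machines, up to finitely many inputs. The lower bounds just quoted concern decidable problems, whose witnesses are simple given the input. A witness for an $\mathrm{NP}^R$ problem may depend on exponentially many undecidable facts. We overcome this by computing from $R$, in probabilistic polynomial time, a list that contains the first $n$ bits of Chaitin's $\Omega$.

Section 2 fixes the definitions. Section 3 shows how simple examples evaluate games, Section 4 proves the converse for machine-independent algorithms, and Section 5 deals with the random strings.

## 2 Preliminaries

We follow [14] for Kolmogorov complexity. Let $\Sigma=\{0,1\}$, let $\lambda$ be the empty word, and take logarithms in base two. A prefix machine $U$ is *universal* if for every prefix machine $M$ there is a word $\pi$ with $U(\pi p,r)=M(p,r)$ for all programs $p$ and conditions $r$. Its a priori probability is

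$$\mathbf m_U(x|r)=\sum_{U(p,r)=x}2^{-|p|}.$$

If $\nu(x|r)$ is enumerable and $\sum_x\nu(x|r)\le1$ for all $r$, then $\nu\le C\,\mathbf m_U$ for some constant $C$.

A concept $r\subseteq\Sigma^n$ is identified with its table of $2^n$ bits. A *simple example* is a word $x$ drawn with probability proportional to $\mathbf m_U(x|r)$, together with the bit that tells whether $x\in r$. In [7, 8] the weights $2^{-K_U(x|r)}$ are used, and [7] admits $\mathbf m(\cdot|r)$ as an alternative. Section 3 holds with either choice. Section 4 is proved for $\mathbf m_U$.

A *question* $Q$ assigns a bit $Q(r)$ to each concept. A circuit for $Q$ at length $n$ reads the $2^n$ bits of $r$ and their negations, and has AND and OR gates of unbounded fan-in.

**Definition 2.1** *A tester is a probabilistic algorithm that receives $n$, draws simple examples and may ask membership queries. It has cost $T(n)$ if it draws at most $T(n)$ examples, reads at most $T(n)$ symbols of each, and uses at most $T(n)$ coins and $T(n)$ queries. Other computation is not charged.*

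*It is correct for $Q$ under $U$ at length $n$ if it always halts at that length and, for every $r\subseteq\Sigma^n$, outputs $Q(r)$ with probability at least $2/3$. It decides $Q$ under $U$ if this holds for all large $n$.*

We fix a universal prefix machine $V$ and write $K$ for its complexity. Let $\Omega$ be its halting probability with empty condition, and $\Omega_j$ the first $j$ bits of $\Omega$. The number $\Omega$ is irrational, and $\Omega_j$ determines which programs of length at most $j$ halt. By the Coding Theorem,

$$\sum_z2^{-K(y,z)}=O(2^{-K(y)}).\tag{1}$$

**Definition 2.2** *A set of random strings is a set $R$ with enumerable complement such that, for all large $\ell$, $R$ has at least $2^\ell/\ell$ words of length $\ell$, and all of them have complexity at least $\ell-\log\ell$.*

For every universal prefix machine $U$, the set $\{y:K_U(y)\ge|y|\}$ is of this kind, since by Kraft's inequality it contains at least half of the words of each length. The same holds for plain complexity. In that case $2^{\ell-O(1)}$ of the programs shorter than $\ell$ describe words shorter than $\ell$, so a constant fraction of $\Sigma^\ell$ is random. In $\mathrm{PSPACE}^R$ the space bound applies to the query tape, as usual.

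We use the following published results.

* **Approximate majority [1].** Circuits of constant depth and polynomial size distinguish inputs with at least 56% of ones from inputs with at most 44%.
* **Parity [9].** There is $c>0$ such that, for large $N$ and $2\le h\le\sqrt{\log N}$, circuits of depth $h$ for the parity of $N$ bits have size at least $2^{cN^{1/(h-1)}}$.
* **Expanders [18].** There are regular graphs on $\Sigma^m$ whose nontrivial normalized eigenvalues have absolute value at most $m^{-3}$, and in which the neighbours of a vertex can be listed in time $\mathrm{poly}(m)$.
* **Low-degree test [19].** Let $p>n+1$ be prime and $F:\mathbb F_p^n\to\mathbb F_p$. Polynomials of total degree at most $n$ satisfy, for all $b,h\in\mathbb F_p^n$,
$$\sum_{i=0}^{n+1}(-1)^i\binom{n+1}{i}F(b+ih)=0.\tag{2}$$
If (2) fails for a fraction $\delta\le1/(2(n+2)^2)$ of the pairs $(b,h)$, then $F$ differs from such a polynomial on at most a fraction $2\delta$ of the points.

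## 3 From simple examples to games

A circuit unfolds into a game tree. Player 1 chooses an input at each OR gate, player 0 at each AND gate, and the value of the literal finally reached names the winner. Player $Q(r)$ has a winning strategy. We show that the frequencies of simple examples allow us to prune this tree to polynomial size without changing the winner.

Consider a finite game tree with root $\lambda$ and depth at most $d$, where $d\ge1$. A *strategy* for player $b$ is a subtree $\sigma$ that contains the root, one child of each of its nodes where $b$ moves, and all children of each of its nodes where the opponent moves.

Given weights $w(v)\ge0$, let $W(v)$ be the total weight of $v$ and its descendants. If $W(v)>0$, the *loss* of player $b$ at $v$ is

$$L^w_b(v)=\prod\frac{W(u)}{W(u')},$$

where the product runs over the moves $u\to u'$ made by $b$ on the path to $v$. All factors are at least 1, and

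$$L^w_0(v)\,L^w_1(v)=W(\lambda)/W(v).\tag{3}$$

Put $\gamma=1/(6+2\lceil\log d\rceil)$. Terms with $w(v)=0$ are taken to be zero in what follows.

**Lemma 3.1** *If $w_1\le\dots\le w_t$ and $\sigma$ is a strategy for $b$, then*

$$\sum_{v\in\sigma}\max_{j\le t}\;w_j(v)L_b^{w_j}(v)^\gamma\le6\,W_t(\lambda).$$

**Proof** We first show that, for $x,y\ge0$,

$$\int_0^x(1+y/s)^\gamma\,ds\le x+\frac y2+\frac xd.\tag{4}$$

Assume $y>0$ and subtract 1 from the integrand. The range $s\le y$ contributes at most

$$\int_0^y\big((2y/s)^\gamma-1\big)\,ds=y\Big(\frac{2^\gamma}{1-\gamma}-1\Big)\le3\gamma y.$$

For $s>y$ we have $(1+y/s)^\gamma-1\le\gamma y/s$. So if $x>y$, the remaining range contributes at most $\gamma y\ln(x/y)\le\gamma y\ln d+\gamma x/d$. Since $\gamma(3+\ln d)\le1/2$, we obtain (4).

For $u\in\sigma$, let $L_j(u,v)$ be the part of the product $L_b^{w_j}(v)$ due to the moves between $u$ and $v$. Define

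$$F_u(i)=\sum_v\max_{j\le i}\;w_j(v)L_j(u,v)^\gamma,$$

where $v$ runs over $u$ and its descendants in $\sigma$. We prove by induction on the height $h$ of $u$ that $F_u(i)\le2(1+1/d)^hW_i(u)$ for all $i$. This gives the lemma, as $2e<6$.

The claim is clear at a leaf. Where the opponent moves, it follows by adding $w_i(u)$ to the bounds for the children. Suppose that $b$ moves at $u$ and that $\sigma$ chooses $u'$. Fix $i$ and put

$$\alpha=2(1+1/d)^{h-1},\qquad x_j=W_j(u'),\qquad y=W_i(u)-W_i(u').$$

Indices with $x_j=0$ contribute nothing below $u$, so we discard them. For the remaining $j\le i$,

$$\big(W_j(u)/W_j(u')\big)^\gamma\le\rho_j:=(1+y/x_j)^\gamma,$$

and $\rho_j$ is nonincreasing.

For any nonnegative sequence $f_j$ with running maximum $M_j$ and $M_0=0$, we have $\max_j\rho_jf_j\le\sum_j\rho_j(M_j-M_{j-1})$. Apply this to each term of $F_{u'}$, with $x_0=F_{u'}(0)=0$. We get

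$$F_u(i)-w_i(u)\le\sum_{j\le i}\rho_j\big(F_{u'}(j)-F_{u'}(j-1)\big)\le\alpha\sum_{j\le i}\rho_j(x_j-x_{j-1})\le\alpha\int_0^{x_i}(1+y/s)^\gamma ds.$$

The middle step is summation by parts, using $F_{u'}(j)\le\alpha x_j$. Finally $w_i(u)\le y\le\alpha y/2$, so (4) yields $F_u(i)\le\alpha(1+1/d)(x_i+y)$. $\Box$

**Lemma 3.2** *Let $U$ be universal. Suppose that from $r$ one can compute a game tree whose nodes are words, a bound $d$ on its depth, and a strategy $\sigma$ for some player $b$. There is a constant $C$, independent of $r$, such that the weights $w(v)=\mathbf m_U(v|r)$ satisfy*

$$L_b^w(v)\le C^{1/\gamma}\le C^8d^{\,2\log C}\qquad\text{for all }v\in\sigma.$$

**Proof** Let $w_j$ be the approximation to $w$ after $j$ steps of the enumeration. For $v\in\sigma$ put

$$\nu(v|r)=\tfrac16\sup_j\,w_j(v)L_b^{w_j}(v)^\gamma,$$

and let $\nu$ be zero elsewhere. This function is enumerable, and it sums to at most 1 by Lemma 3.1. Hence $6\nu\le C\,\mathbf m_U$ for some $C\ge2$. Letting $j$ grow, $w(v)L_b^w(v)^\gamma\le Cw(v)$. Divide by $w(v)>0$. $\Box$

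The lemma says that the universal distribution predicts the moves of a computable strategy well, whatever the opponent does. This is close to the problem of predicting selected bits. There, Lattimore, Hutter and Gavane [12] proved convergence of the normalized predictor, and Bauwens and Kuznetsov [5] showed that its errors need not be summable.

**Theorem 3.3** *Let $Q$ have a computable sequence of circuits of size $2^{\mathrm{poly}(n)}$ and depth $d(n)\le\mathrm{poly}(n)$.*

1. *For each universal $U$, some tester of polynomial cost decides $Q$ under $U$.*
2. *If $d(n)=n^{o(1)}$, one tester of polynomial cost decides $Q$ under all universal machines.*

*These testers ask no membership queries.*

**Proof** Unfold the circuit, and code each node by its path from the root, a word of polynomial length. Let $\sigma$ be the first winning strategy of player $b=Q(r)$, and take $C$ from Lemma 3.2. We describe a tester with a parameter $B\ge n$ and cost $\mathrm{poly}(B,n)$ that is correct for large $n$ provided $B\ge C^{1/\gamma}$. This proves both statements, since in the second one $B=n$ serves for every $U$.

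Let $\pi(v)$ be the probability that an example is $v$ or a descendant of $v$. Losses do not change when the weights are scaled, so they can be computed from $\pi$. For large $n$ we have $\pi(\lambda)\ge1/B$.

Put $\theta=1/(36B^4)$. By Hoeffding's inequality and a union bound over the $2^{\mathrm{poly}(n)}$ nodes, $\mathrm{poly}(B,n)$ examples give frequencies $\hat\pi(v)$ that are all within $\theta/(4d)$ of $\pi(v)$, with probability at least $0.9$. Assume that this happens.

The tester *keeps* $v$ if $\hat\pi(v)>0$ and both losses of $v$, computed from $\hat\pi$, are at most $3B$. It evaluates the game restricted to kept nodes, where a player who cannot move at an inner node loses. By (3), a kept node has $\hat\pi(v)\ge1/(18B^3)$, and so $\pi(v)\ge1/(36B^3)$.

Let $v\in\sigma$ be a kept node where $b$ moves, and let $v'$ be its child in $\sigma$. Lemma 3.2 gives $\pi(v')\ge\pi(v)/B\ge\theta$. Thus every frequency on the path to $v'$ has relative error at most $1/(4d)$, and each ratio grows by a factor at most $1+1/d$. The estimated loss of $b$ at $v'$ is therefore at most $eB<3B$. The opponent's loss is the same as at $v$. So $v'$ is kept, and $b$ still wins by following $\sigma$.

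It remains to evaluate the kept leaves, of which there are at most $36B^3$. The word $x$ inspected at a leaf $v$ is computable from $v$ and $n$. Hence its probability is at least a constant times $\pi(v)$, and at least $\theta$ for large $n$. As in [7], a further polynomial sample contains all these words, with their labels, with probability at least $0.9$. $\Box$

The kept nodes are ancestors of sampled nodes. So the tester runs in polynomial time whenever paths and gates of the circuits can be recognized in polynomial time. This is the case for the usual formula of depth $2n$ for the parity of $|r|$.

## 4 One algorithm vs. one algorithm per machine

We now show that the depth restriction in the second part of Theorem 3.3 is necessary. We first obtain from a correct tester a long game, following the method of Muchnik and Positselsky [17] and Allender, Friedman and Gasarch [4]. The winner of this game has far fewer resources than the loser. We then use that margin to reduce the number of rounds.

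Fix a decidable question $Q$, integers $a,k\ge1$, and a tester $A$ of cost $T=n^a$. Consider a length $n$ at which $A$ always halts, and a target $r\subseteq\Sigma^n$. What $A$ sees of an example is determined by its truncation to $T+1$ bits, so we work with measures on $\Gamma=\Sigma^{\le T+1}$.

Fixing the coins and all examples but one turns the output of $A$ into a function $f:\Gamma\to\{0,1\}$. Let $\mathcal F$ consist of these $2^{O(T^2)}$ functions and the constant 1, and put

$$\|\mu\|=\max_{f\in\mathcal F}\Big|\sum_xf(x)\mu(x)\Big|.$$

Let $\mathrm{suc}(\mu)$ be the probability that $A$ outputs $Q(r)$ when examples are drawn in proportion to $\mu$. If $\mu$ and $\mu'$ have total mass at least $1/4$, the normalized means of any $f\in\mathcal F$ differ by at most $8\|\mu-\mu'\|$. Replacing one example at a time,

$$|\mathrm{suc}(\mu)-\mathrm{suc}(\mu')|\le8T\|\mu-\mu'\|.\tag{5}$$

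By Hoeffding's inequality there is a power of two $M=O(T^4)$, independent of $r$, such that every distribution on $\Gamma$ is within $1/(400T)$, in this norm, of the empirical distribution of some $M$ points. Let $D$ be the least power of two with $D^k\ge100T$, and put

$$s_i=D^i,\qquad t_i=(4D)^i,\qquad\varepsilon=\frac1{4t_k}\le\frac1{400T}.$$

A *packet* is a list of $M$ points of $\Gamma$, each with mass $\varepsilon/M$. Let $\mu_0$ put mass $1/4$ on $\lambda$. A *position* is $\mu_0$ plus some packets. It is *wrong* if its success probability is below $0.6$.

In the game $(\mu,s,t)$, which starts at position $\mu$, a Teacher may add $s$ packets and a Spoiler $t$ packets. At each step the Spoiler either adds a packet or, if the position is wrong, *calls*. After a call the Teacher must add a packet, and loses if none is left. The Spoiler loses when unable to add or call. The game is finite, so one of the players has a winning strategy.

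**Lemma 4.1** *From $A$, $Q$, $a$ and $k$ one can compute a universal machine $U$ with $\mathbf m_U\ge4^{-k-1}\mathbf m_V$ and the following property. If $A$ is correct under $U$ at length $n$, the Teacher wins $(\mu_0,s_k,t_k)$ for every $r\subseteq\Sigma^n$.*

**Proof** Let $U(0^{2k+2}p,r)=V(p,r)$ and $U(10,r)=\lambda$. The programs that start with $11$ will implement the Spoiler's packets. Their total mass is at most $t_k\varepsilon=1/4$ and each point has a mass that is a power of two, so this is possible by the Kraft–Chaitin theorem.

On condition $r$, solve the game. If this computation does not halt, or if the Teacher wins, add nothing. Otherwise follow a winning strategy of the Spoiler, while enumerating the measure $4^{-k-1}\mathbf m_V(\cdot|r)$ truncated to $\Gamma$. After each call, wait until a portion of mass $\varepsilon$ of this measure has been enumerated and not yet used. Find a packet within $\varepsilon/(400T)$ of that portion, and regard it as the Teacher's answer. There are at most $s_k$ answers, since $s_k\varepsilon=4^{-k-1}$.

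As the Spoiler does not lose, the simulation ends waiting after a call, at a wrong position. The mass that is never used is at most $\varepsilon$. Thus the truncation of $\mathbf m_U(\cdot|r)$ is within $2/(400T)$ of that position. By (5), $A$ succeeds on $r$ with probability below $0.64$, and is not correct. $\Box$

**Lemma 4.2** *Let $n$ be large in terms of $k$. If the Teacher wins $(\mu_0,s_k,t_k)$ for every $r\subseteq\Sigma^n$, then $Q$ has at length $n$ a circuit of depth $O(kT^{1/k})$ and size $2^{T^{O(1)}}$. The hidden constants are absolute.*

**Proof** A win of the Teacher is preserved by increasing $s$ or decreasing $t$. We need two more observations. Suppose that the Teacher wins $(\mu,s,t)$.

(a) If $\rho$ consists of $j\le t$ packets, the Teacher wins $(\mu+\rho,s,t-j)$, because the Spoiler could have added them.

(b) If the Teacher loses $(\mu,s',t')$, where $t'\le t$, then $s>s'$, and there is a $\rho$ of at most $s'+t'$ packets such that the Teacher wins $(\mu+\rho,s-s',t-t')$. To find it, play the Teacher's winning strategy for the first game against the Spoiler's winning strategy for the second, until the Teacher has added $s'$ packets.

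We define a debate between players 0 and 1 whose rules do not depend on $r$. It starts at $\mu_0$ and has phases $i=k,\dots,1$. In phase $i$ the players alternate. A move is either a pass or an *objection*, which adds at most $2t_{i-1}$ packets. Each player may object $D$ times in a phase. The phase ends after two consecutive passes, so it has at most $4D+2$ moves.

Player $b=Q(r)$ can ensure that phase $i$ starts at a position $\mu$ where the Teacher wins $(\mu,s_i,t_i)$. This is true for $i=k$. During phase $i$, player $b$ passes if the Teacher wins $(\mu,s_{i-1},t_{i-1})$ at the current position, and otherwise objects with the packets given by (b). After $j$ objections of $b$ and $j'$ of the opponent, (a) and (b) show that the Teacher wins

$$\big(\mu,\;(D-j)s_{i-1},\;(4D-j-2j')t_{i-1}\big).$$

The last entry is always at least $Dt_{i-1}$, so (b) applies. Also by (b), player $b$ needs to object only when $D-j>1$, and so never runs out of objections. The phase ends at a position where $b$ has passed, which is what the next phase requires.

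At the final position $\mu$ the Teacher wins $(\mu,1,1)$. Hence $\mu$ is within one packet of a position that is not wrong, and $\mathrm{suc}(\mu)\ge0.58$ by (5).

For each final position $\mu$ we build a circuit in the bits of $r$. With the example words and the coins fixed, $A$ is a decision tree of depth at most $2T$. By Hoeffding's inequality, some $O(2^n)$ such fixings approximate within $0.02$ the probability that $A$ outputs 1 under $\mu$, for all $r$ at once. Take an approximate majority of these trees. The resulting circuit has constant depth and size $2^{O(T)}$, and it outputs $Q(r)$ whenever $\mathrm{suc}(\mu)\ge0.58$.

Put these circuits at the leaves of the debate, with OR gates for the moves of player 1 and AND gates for those of player 0. The result computes $Q$. Its depth is $k(4D+2)+O(1)=O(kT^{1/k})$. For large $n$ we have $t_k\le8^k\cdot100T\le T^2$, so a whole debate is described by $T^{O(1)}$ bits. This bounds the size. $\Box$

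**Theorem 4.3** *A decidable question is decided under all universal machines by one tester of polynomial cost iff it has circuits of size $2^{\mathrm{poly}(n)}$ and depth $n^{o(1)}$.*

**Proof** If there are such circuits of size $2^{n^c}$, exhaustive search finds at each length one of least depth among those of that size. Apply Theorem 3.3.

Conversely, let a tester of cost $n^a$ work under all machines. For each $k$, it works under the machine of Lemma 4.1. By Lemma 4.2, for all large $n$ there is a circuit of depth $O(kn^{a/k})$ and size $2^{n^c}$, where $c$ does not depend on $k$. So the least depth for that size is $n^{o(1)}$. $\Box$

**Corollary 4.4** *The parity of $|r|$ can be decided in polynomial time under every universal machine. For every integer $a\ge1$ there is a universal machine $U_a$, with $\mathbf m_{U_a}$ within a factor $2^{O(a)}$ of $\mathbf m_V$, under which it is decided by a tester of cost $n^{O(a)}$ and by no tester of cost $n^a$.*

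**Proof** The first statement was noted after Theorem 3.3. For the second, let $e(n)$ be computable and take every value infinitely often. Let $A$ run, at length $n$, the $e(n)$-th tester cut off at cost $n^a$. Let $U_a$ be the machine of Lemma 4.1 with $k=3a$.

If $A$ were correct at a large length $n$, Lemma 4.2 would give a circuit of depth $O(an^{1/3})$ and size $2^{\mathrm{poly}(n)}$ for the parity of $2^n$ bits, against [9]. So every tester of cost $n^a$ fails at infinitely many lengths.

The machine $U_a$ is computable from $a$. Hence the mixtures over $a$, with weights $1/(2a^2)$, of the functions $\mathbf m_{U_a}$ and of the corresponding functions $\nu$ of Lemma 3.2 are $O(\mathbf m_V)$. Moreover $\mathbf m_V\le2^{6a+2}\mathbf m_{U_a}$. This compares the two distributions, and shows that $C=2^{O(a)}$. Therefore $B=n^{O(a)}$ suffices in Theorem 3.3. $\Box$

## 5 P vs. NP relative to the random strings

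Let $R$ be a set of random strings and $E$ any enumerable set, possibly empty. All algorithms in this section use the oracle $X=R\oplus E$. Statements are meant for sufficiently large values of the size parameter. How large may depend on $R$ and $E$, but the algorithms and the polynomial bounds do not.

Let $X_\ell$ be the table of $X$ on words of length at most $\ell$. Each entry is settled by the halting of a program of length at most $2\ell$. So $X_\ell$ is computable from $\Omega_{2\ell}$, and $K(X_\ell)\le3\ell$.

Our first two lemmas are known in substance, from [2, 6] and [10] respectively. See also [15] for the use of hashing. We give proofs for the form that we need.

**Lemma 5.1** *A promise problem that is solvable with bounded error in polynomial time with oracle $X$ is solvable in deterministic polynomial time with oracle $X$.*

**Proof** We first find a word of $R$ of a given length $M$. Start at length $\lceil\log M\rceil$ by exhaustive search. Given $y\in R$ of length $m-1$, consider the expander on $\Sigma^m$. By the expander mixing lemma, the vertices with no neighbour in $R$ have density at most $m^{-6}\cdot m$. They can be enumerated from $m$, so their complexity is at most $m-3\log m+O(1)$. Since $K(y0)\ge m-\log m-O(1)$, some neighbour of $y0$ is in $R$, and the oracle finds it.

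Now let $x$ be an input that satisfies the promise, and let $\ell\ge|x|$ bound the length of the queries. Repeat the algorithm until its error is at most $2^{-7\ell}$. This uses $M=\mathrm{poly}(\ell)$ coins and no longer queries. The coin sequences that give the minority answer can be computed from $x$ and $X_\ell$, so their complexity is at most $M-3\ell+O(\log\ell)$. None of them is in $R$. Use a word of $R$ as the coins. $\Box$

**Lemma 5.2** *Given $1^t$ and $y$ with $|y|\le t$, one can compute in deterministic polynomial time with oracle $X$*

1. *a number $\kappa(y)$ within $O(\log t)$ of $K(y)$;*
2. *a list $\mathrm{List}(y,t)$ that contains every $z$ with $|z|\le t$ and $K(z|y)\le\log t$.*

**Proof** Pad $y$ to $\hat y=y10\cdots0\in\Sigma^{t+1}$. For $1\le j\le2t$, choose a random $j\times(t+1)$ matrix $H$ over $\mathbb F_2$. Let $p_j(y)$ be the probability that the word $(H,H\hat y)$, of length $\ell=j(t+2)$, is in $R$. For a suitable constant $c$, if $K(y)\le j-c\log t$ then all these words have complexity below $\ell-\log\ell$, and $p_j(y)=0$.

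The set $Z$ of words $y\in\Sigma^{\le t}$ with $p_j(y)\le1/(2\ell)$ is enumerable from $j$ and $t$. By the leftover hash lemma, for $y$ uniform in $Z$ the word $(H,H\hat y)$ is within statistical distance $\frac12\sqrt{2^j/|Z|}$ of uniform. The set $R$ shows that this distance is at least $1/(2\ell)$. Thus $|Z|\le2^j\ell^2$, and members of $Z$ have complexity at most $j+O(\log t)$.

Sampling and Lemma 5.1 distinguish $p_j(y)=0$ from $p_j(y)>1/(2\ell)$. Let $\kappa(y)$ be the least $j$ for which this test answers zero.

For the second statement, every prefix $z'$ of a wanted word satisfies $K(y,z')\le K(y)+O(\log t)$. Explore the binary tree to depth $t$, extending $z'$ only if $\kappa(\langle y,z'\rangle)\le\kappa(y)+c'\log t$, for a large enough constant $c'$. No wanted word is lost. By (1), only polynomially many words are extended. $\Box$

The list plays the role of a sample of simple examples for a condition chosen by the algorithm. We next extend it to objects of exponential length, using the decoding along lines of Sudan, Trevisan and Vadhan [20]. We write $f_C$ for the table of the function computed by an oracle circuit $C$.

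**Lemma 5.3** *Given $1^n$ and $y$ with $|y|\le n$, one can compute in probabilistic polynomial time with oracle $X$ a list of pairs $(C,\varphi)$, where $C$ is an oracle circuit with $n$ inputs and $\varphi$ is a word. With probability at least $1-2^{-n}$,*

1. *every $f:\Sigma^n\to\Sigma$ with $K(f|y)\le\log n$ equals $f_C$ for some pair;*
2. *$K(f_C|\varphi)=O(1)$ for every pair.*

**Proof** Let $n^e$ bound the size of the lists $\mathrm{List}(\cdot,n^2)$, and choose a prime $p$ between $n^{e+7}$ and $2n^{e+7}$. Give each line $\Lambda$ of $\mathbb F_p^n$ a canonical parametrization. Let $\mathcal L_\Lambda$ be the list of univariate polynomials of degree at most $n$ that are coded in $\mathrm{List}(\langle y,n,p,\Lambda\rangle,n^2)$.

For $u\in\mathbb F_p^n$ and $\alpha\in\mathbb F_p$ define $F_{u,\alpha}(b)$ as follows. Take the line $\Lambda$ through $u$ and $b$, take the first member of $\mathcal L_\Lambda$ with value $\alpha$ at $u$, and return its value at $b$. Return 0 if $b=u$ or there is no such member.

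Let $f$ be as in the first statement, and let $G$ be its multilinear extension. The restriction of $G$ to $\Lambda$ is always in $\mathcal L_\Lambda$. For random distinct $u$ and $b$, the point $u$ is uniform on their line. So another member of the list agrees with $G$ at $u$ with probability at most $n^{e+1}/p\le n^{-6}$. By Markov's inequality, for at least half of the points $u$ the function $F_{u,G(u)}$ differs from $G$ on at most a fraction $n^{-5}$ of the points. It then fails (2) with probability at most $2n^{-4}$.

The algorithm tries $3n$ random points $u$ and all values $\alpha$. It estimates within $n^{-4}$ the probability that $F_{u,\alpha}$ fails (2), and retains the function if the estimate is at most $3n^{-4}$. There are at most $2n$ functions $f$ to be found, so with probability $1-2^{-2n}$ each of them has a retained approximation.

By [19], every retained $F$ is within $8n^{-4}$ of a unique polynomial $G$ of degree at most $n$. For any $b$, solving (2) for its first term with a random $h$ gives $G(b)$ with probability $1-o(1)$. Majority votes make the error exponentially small. Fixing their coins, we obtain a circuit $C$ that tells, for all $b\in\Sigma^n$, whether $G(b)=1$.

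The polynomial $G$ is computable from $y,n,u,\alpha$ and a table $X_{\mathrm{poly}(n)}$. So $K(G)\le s$ for a known polynomial $s=s(n)$. Let $\varphi$ consist of $n,p,s$ and of $s+3n$ fresh random points with their values under $G$. Any other polynomial of degree at most $n$ agrees with $G$ on at most half of the points. Thus, except with probability $2^{1-3n}$, $G$ is the only one of complexity at most $s$ that fits $\varphi$. It can then be found from $\varphi$ by enumeration.

There are polynomially many estimates and votes, and each can be given error at most $2^{-4n}$. The total error, including that of $C$ on all its $2^n$ inputs, is below $2^{-n}$. $\Box$

The next lemma is an argument of a kind familiar in algorithmic statistics [22]. A small set that contains all simple words appears late in the enumeration, and so reveals $\Omega$.

**Lemma 5.4** *There is a constant $c$ with the following property. Let $j\le s$, $s\ge2$ and $m=2s+1$. Let $S\subseteq\Sigma^m$ satisfy $|S|\le2^s$ and $K(S)\le s$. If $S$ contains every $z\in\Sigma^m$ with $K(z)\le j+c\log s$, then $K(\Omega_j|S)\le c\log s$.*

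**Proof** Enumerate the halting programs up to the first stage $\tau$ at which their weight reaches $0.\Omega_j$. Consider the subsets of $\Sigma^m$ with at most $2^s$ elements that have been output by then by programs of length at most $s$. Their union has fewer than $2^m$ words. Let $z$ be the first word of $\Sigma^m$ outside it.

The word $z$ is computable from $\Omega_j$ and $s$, so $K(z)\le j+c\log s$ and $z\in S$. Therefore the first stage at which a program of length at most $s$ outputs $S$ comes after $\tau$. This stage is computable from $S$ and $s$, and the weight enumerated by then has the same first $j$ bits as $\Omega$. $\Box$

**Theorem 5.5** *Given $1^n$, one can compute in probabilistic polynomial time with oracle $X$ a list that contains $\Omega_n$ with probability at least $1-2^{-n}$.*

**Proof** We use Lemma 5.3 with $10n$ variables. Let the polynomial $q(n)$ bound the length of the words $\varphi$ that it returns, and put $s=2q(n)+5n$ and $m=2s+1$. View $f_C$ as a square table with $2^{5n}$ rows, and let $S_C$ be the set of the $m$-bit prefixes of its rows.

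We make polynomially many calls to the lemma, and assume that all succeed. Then every pair satisfies $|S_C|\le2^s$, $K(S_C|\varphi)=O(\log n)$ and $K(S_C)\le s$.

Let the integer $g=O(\log n)$ bound both the term $c\log s$ of Lemma 5.4 and the error of $\kappa$ on $\Sigma^m$. Then fix a polynomial $t=t(n)$ that exceeds the lengths of the words below, and such that $\log t$ exceeds their $O(\log n)$ conditional complexities.

We compute lists $\mathcal L_0,\dots,\mathcal L_n$ with $\Omega_j\in\mathcal L_j$, starting from $\mathcal L_0=\{\lambda\}$. To obtain $\mathcal L_j$, extend the words of $\mathcal L_{j-1}$ in all possible ways to length $j+3g\le2n$. For each extension $\omega$, apply Lemma 5.3 to $y=\langle\omega,n,m\rangle$. Submit each resulting pair $(C,\varphi)$ to this test:

> For every $z\in\mathrm{List}(\varphi,t)\cap\Sigma^m$ with $\kappa(z)\le j+2g$, some $i\in\mathrm{List}(\langle\varphi,z\rangle,t)$ is the index of a row of $f_C$ that begins with $z$.

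The test takes polynomial time, since the first $m$ bits of a row are obtained by evaluating $C$. For the first pair that passes, put $\mathcal L_j=\mathrm{List}(\varphi,t)\cap\Sigma^j$.

*Some pair passes.* One of the extensions is $\Omega_{j+3g}$. It determines the set of words of $\Sigma^m$ of complexity at most $j+3g$, and hence a table whose rows list them, with padding and repetitions. This table is $f_C$ for some pair. Every $z$ considered by the test is in this set. The index of its first row has complexity $O(\log n)$ given $\varphi$ and $z$, so it is found.

*Every pair that passes gives a correct list.* Suppose that some word of $\Sigma^m$ of complexity at most $j+g$ is missing from $S_C$. Let $z$ be the first one to appear in the enumeration of such words. Then $K(z|\varphi)=O(\log n)$, so $z\in\mathrm{List}(\varphi,t)$. Also $\kappa(z)\le j+2g$, and no row begins with $z$. So the pair fails the test. Hence, for a pair that passes, Lemma 5.4 applies to $S_C$. It gives $K(\Omega_j|\varphi)=O(\log n)$, and $\Omega_j\in\mathcal L_j$.

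Each $\mathcal L_j$ is part of a single list with parameter $t$. Its size is thus bounded by a polynomial that does not depend on $j$, and the whole computation takes polynomial time. $\Box$

We can now prove the collapse.

**Theorem 5.6** *Let $R$ be a set of random strings, $E$ an enumerable set, and $X=R\oplus E$. Every language decided in time $2^{\mathrm{poly}(n)}$ with queries of polynomial length to $X$ is in $\mathrm P^X$. In particular,*

$$\mathrm P^X=\mathrm{NP}^X=\mathrm{PSPACE}^X.$$

*The polynomial-time algorithm depends only on the simulated algorithm and its resource bounds. For each such $X$ it is correct on all but finitely many inputs.*

**Proof** Consider first a language in $\mathrm{NP}^X$ and an input $x$. Let $\ell\ge|x|$ bound the lengths of witnesses and queries. If $x$ has a witness, the least one is computable from $x$ and $X_\ell$, and so from $x$ and $\Omega_{2\ell}$. It therefore belongs to $\mathrm{List}(\langle x,\Omega_{2\ell}\rangle,t)$ for a polynomial $t$.

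Compute this list for each candidate for $\Omega_{2\ell}$ given by Theorem 5.5, and check all the words obtained with the oracle. This decides the language with bounded error. By Lemma 5.1, $\mathrm{NP}^X=\mathrm P^X$. Applying the simulation twice, we can also decide in polynomial time any predicate with an existential and a universal quantifier of polynomial length over a $\mathrm P^X$ relation.

For the general case we use Meyer's argument (see [11]). Regard the exponential computation as that of a one-tape machine without oracle on input $\langle x,X_\ell\rangle$. Its tableau is a Boolean function of polynomially many variables, computable from $x$ and $\Omega_{2\ell}$. After adding dummy variables, Lemma 5.3 shows that it has an oracle circuit of polynomial size.

So $x$ is accepted iff there is a circuit of that size whose table has the correct first row, obeys the transition rules at all cells, and ends by accepting. Each cell is checked in polynomial time, using the oracle for the first row. This is a predicate of the form just considered.

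Finally, a polynomial-space computation takes exponential time and asks queries of polynomial length. None of the algorithms used depends on $R$ or $E$. $\Box$

With $E=\emptyset$ we obtain $\mathrm P^R=\mathrm{NP}^R=\mathrm{PSPACE}^R$ for the random strings of every universal machine, prefix or plain.

## 6 Conclusions and Further Work

For questions about arbitrary concepts, the two forms of machine independence distinguished in [7] are different. Under a priori probabilities, one algorithm for all machines handles exactly the decidable questions with circuits of size $2^{\mathrm{poly}(n)}$ and depth $n^{o(1)}$. Beyond that depth, the constant factor between two universal distributions can move into the exponent of the cost. With queries to the random strings, one polynomial-time algorithm simulates a given polynomial-space oracle computation for all machines, up to finitely many inputs.

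Section 4 adds masses to a distribution, which is natural for a priori probabilities. We have not proved its lower bounds for the weights $2^{-K_U(x|r)}$, which must be powers of two. Do they hold in that setting?

Section 5 needs complexity estimates with logarithmic error, and uses inequality (1). Does the collapse persist for every dense set with enumerable complement whose words are only required to satisfy $K(y)\ge|y|/2$? Is there a version for time-bounded Kolmogorov complexity?
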